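# A Tight Trade-off Between the Number and the Conditioning of Homogenized Subproblems for Nonconvex-Strongly Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homogeneous second-order descent ascent (HSDA) algorithm finds an $\varepsilon$-stationary point of a nonconvex-strongly concave minimax problem in $\mathcal O(\varepsilon^{-3/2})$ iterations. Each iteration computes the leftmost eigenvector of a Hessian bordered by a gradient. We determine how far this subproblem can be simplified or better conditioned in the worst case. We assume Lipschitz gradients and Hessians, a condition number $\kappa\ge16$, sufficiently small $\varepsilon$, and unrestricted dimension. The oracle does not return the full Hessian. It does return exact best responses, Hessian-vector products, exact line searches, and the entire negative eigenspace of the Hessian of the value function.

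Suppose that an algorithm may also solve homogenized eigenvalue problems and regularized Newton systems exactly, provided their condition numbers are at most $K\ge2$. We prove that the optimal number of queries and solves is
$$\Theta\big(\kappa^{3/4}\varepsilon^{-3/2}+\kappa^{7/8}\varepsilon^{-7/4}/\sqrt K\big).$$
The lower bound holds for randomized algorithms, and a deterministic algorithm attains it with no logarithmic loss. Hence the rate $\varepsilon^{-3/2}$ requires subproblems with condition number $\Omega(\varepsilon^{-1/2})$. We also show that the border is essential: without such solves, exact negative curvature leaves the complexity at $\Theta(\kappa^{7/8}\varepsilon^{-7/4})$.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}f(x,y),\tag{P}$$
where $f$ is strongly concave in $y$ and may be nonconvex in $x$. Problems of this form arise in adversarial training and robust learning. The goal is an approximate stationary point of the value function $\mathcal F(x):=\max_yf(x,y)$.

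Second-order algorithms for (P) differ mainly in the linear algebra that they apply to an approximation $H$ of $\nabla^2\mathcal F$. Cubic regularization methods [1,2] minimize a cubic model. The inexact methods of Wang and Xu [3] combine a regularized Newton system with an extremal eigenvalue problem for $H$. Building on the homogeneous methods for minimization [4,5], Chen, Xu and Zhang [6] proposed HSDA. It only computes the leftmost eigenvector of
$$G(b,\alpha):=\begin{bmatrix}H&b\\ b^\top&-\alpha\end{bmatrix},\tag{1.1}$$
where the border $b$ is the current gradient. HSDA takes $\mathcal O(\kappa^{3/2}\varepsilon^{-3/2})$ iterations, with $\kappa$ the condition number of the inner problem. Its inexact variant IHSDA takes $\tilde{\mathcal O}(\kappa^{5/4}\varepsilon^{-7/4})$ products with $H$.

An argument made for homogenization in [5,6] is that the Lanczos condition number
$$\kappa_L(G):=\frac{\lambda_{\max}(G)-\lambda_1(G)}{\lambda_2(G)-\lambda_1(G)}\tag{1.2}$$
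can stay bounded while Newton systems degenerate. This raises two questions. Can $b$ and $\alpha$ be chosen so that the subproblems stay well conditioned and their number stays $\mathcal O(\varepsilon^{-3/2})$? And is the border needed at all, or would exact leftmost eigenvectors of $H$ do as well?

The known lower bounds concern gradients or full Hessians. For minimization with full Hessians, the optimal rate is $\varepsilon^{-3/2}$ [7]. For gradient methods, Zhou [8] proved the sharp bound $\Omega(\varepsilon^{-7/4})$, and Zhang et al. [9] extended it to randomized algorithms. Wu et al. [10] studied separate budgets for gradients and full Hessians. For (P), Zhou, Chen, Luo and Liu [11] obtained $\tilde{\mathcal O}(\kappa^{3/4}\varepsilon^{-3/2})$ with full Hessians, together with a deterministic lower bound that matches up to logarithms; see also [12].

These results do not answer the two questions. The full-Hessian bounds do not see conditioning. The gradient bounds do not cover exact solves or exact eigenvectors, which no dimension-independent number of gradients can reproduce.

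### 1.1 Contributions

Let $\mu$ be the strong concavity modulus, $\ell_1$ and $\ell_2$ the Lipschitz constants of the gradient and of the Hessian blocks, and $\Delta$ the initial gap. Put $\kappa:=\ell_1/\mu$, $L_1:=(\kappa+1)\ell_1$, and
$$M:=\ell_2\kappa^{3/2},\qquad\gamma:=\sqrt{M\varepsilon},\qquad T_\varepsilon:=\Delta\sqrt M\,\varepsilon^{-3/2},\qquad N_\varepsilon:=\sqrt{L_1/\gamma}.\tag{1.3}$$
Thus $T_\varepsilon=\Delta\ell_2^{1/2}\kappa^{3/4}\varepsilon^{-3/2}$ and $T_\varepsilon N_\varepsilon=\Theta(\Delta\ell_1^{1/2}\ell_2^{1/4}\kappa^{7/8}\varepsilon^{-7/4})$.

An *ordinary query* returns gradients, Hessian-vector products, an exact best response, an exact line search, and every eigenspace of $H$ with eigenvalue at most $\gamma$. Consider a randomized algorithm that makes $k_{\rm ord}$ such queries. Let it also solve, exactly, homogenized subproblems or regularized Newton systems with condition numbers $\kappa_1,\dots,\kappa_k$. Borders, shifts and query points may all be chosen adaptively. For $\kappa\ge16$, small $\varepsilon$ and large dimension, we construct instances on which, with probability at least $9/10$, success requires
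$$k_{\rm ord}+\sum_{l=1}^k\min\{\sqrt{\kappa_l},N_\varepsilon\}=\Omega(T_\varepsilon N_\varepsilon).\tag{1.4}$$

This answers both questions. An algorithm that uses $\mathcal O(T_\varepsilon)$ queries and solves must solve $\Omega(T_\varepsilon)$ subproblems with condition number $\Omega(L_1/\gamma)$. An algorithm that solves none needs $\Omega(T_\varepsilon N_\varepsilon)$ queries, although it sees all the negative curvature.

We then show that (1.4) is attained for every prescribed bound $K\ge2$ on the condition numbers, once $\varepsilon$ is small enough. In this model, therefore, the exponents of $\varepsilon$ in [6] cannot be improved, and the exponents of $\kappa$ can be lowered to $3/4$ and $7/8$ but no further.

Several ingredients come from earlier work. The cascade of quadratic blocks with gated forcing, large multiplicities and gradual disclosure follows [8,9]. The reduction of adaptive queries to Gaussian Krylov sequences follows [13]. The constant $\ell_2\kappa^{3/2}$, and the idea of realizing it through a rescaled dual variable, are from [11].

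The lower bound needs two new steps. Lemma 3.1 limits what exact solves with arbitrary shifts can reveal. Lemma 3.4 shows that, in our cascade, all negative curvature lies in blocks that the algorithm has already passed.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced operator norm, and $\|s\|_P:=(s^\top Ps)^{1/2}$. Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$, and $A^\dagger$ is the pseudoinverse. The ratio (1.2) is $+\infty$ when its denominator vanishes. The condition number of a positive definite system is $\lambda_{\max}/\lambda_1$. We write $y^*(x):=\arg\max_yf(x,y)$ and
$$H(x,y):=\big[\nabla^2_{xx}f-\nabla^2_{xy}f(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f\big](x,y).$$
In formal statements, $\mathcal O$, $\Omega$ and $\Theta$ hide only absolute constants.

## 2 A Homogeneous Second-Order Oracle

We use the problem class of [6], with the initial point at the origin.

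**Assumption 2.1.** The function $f$ satisfies the following conditions.

1. It is $\mu$-strongly concave in $y$.
2. Its gradient is $\ell_1$-Lipschitz.
3. Each of its four Hessian blocks is $\ell_2$-Lipschitz.
4. $\mathcal F(0)-\inf\mathcal F\le\Delta$.

**Lemma 2.1** ([2]; see [6, Lemma 2.1]). *Under Assumption 2.1, $\nabla\mathcal F(x)=\nabla_xf(x,y^*(x))$, $\nabla^2\mathcal F(x)=H(x,y^*(x))$, and $\|H(x,y)\|\le L_1$. Moreover, $\nabla^2\mathcal F$ is $\ell_2(1+\kappa)^3$-Lipschitz.*

A point $x$ is *$\varepsilon$-stationary* if $\|\nabla\mathcal F(x)\|\le\varepsilon$. Lower bounds for this criterion also apply to second-order stationarity.

**Definition 2.1.** A query is a tuple $(x,y,b,b',\delta)$ with $b\in\mathbb R^n$, $b'\in\mathbb R^{n+m}$ and $\delta\in[0,\infty]$. With $H=H(x,y)$, the oracle returns:

- **(a)** $f(x,y)$, $\nabla f(x,y)$, $\nabla^2f(x,y)b'$ and $Hb$;
- **(b)** $y^*(x)$, $\nabla\mathcal F(x)$ and the function $\tau\mapsto\mathcal F(x+\tau b)$;
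- **(c)** the spectrum of $H$ with multiplicities, the norm of the projection of $b$ on each eigenspace, and every eigenspace whose eigenvalue is at most $\gamma$;
- **(d)** $(H+\delta I)^\dagger b$, if $\delta<\infty$.

The query is *ordinary* if $\delta=\infty$. Its cost is
$$\operatorname{cost}(\delta):=\sqrt{1+\frac{L_1}{\gamma+\delta}},\qquad\operatorname{cost}(\infty):=1.$$

An algorithm chooses its queries and its output measurably from the previous answers and a random seed. It knows all parameters, and its output need not have been queried. IHSDA uses only ordinary queries. The next lemma shows that the oracle also covers the exact subproblems of HSDA.

**Lemma 2.2.** *Let $\delta:=-\lambda_1(G(b,\alpha))$. If $\alpha\ge0$ or $\lambda_1(H)\le0$, then $\delta\ge0$. In that case one ordinary query and one query with shift $\delta$ determine $\delta$ and the whole leftmost eigenspace of $G(b,\alpha)$.*

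*Proof.* We have $\lambda_1(G)\le\min\{-\alpha,\lambda_1(H)\}$, which gives the first claim. The data in (c) determine $G$ up to orthogonal similarity, and hence determine $\delta$. The eigenvectors $[u;v]$ are the solutions of
$$(H+\delta I)u=-vb,\qquad b^\top u=(\alpha-\delta)v.$$
They can be computed from $(H+\delta I)^\dagger b$ and $\ker(H+\delta I)$. The kernel is returned in (c). ∎

## 3 A Hard Instance for Homogeneous Algorithms

We first build a normalized instance. It has $T$ blocks, and passing each block will require a cost of order $N$.

**One block.** Let $N\ge2$, and let $Z_0$ be the cyclic shift on $\mathbb R^{4N}$, with coordinates indexed modulo $4N$. Define
$$D_0:=N(I-Z_0),\qquad A_0:=I+D_0^\top D_0=(1+2N^2)I-N^2(Z_0+Z_0^\top).$$
The extreme eigenvalues of $A_0$ are $1$ and $1+4N^2$. Put $p_0(k):=\sqrt{2/N}\sin(\pi k/N)$ for $0\le k\le N$, and $p_0(k):=0$ elsewhere. Let $q_0:=Z_0^{2N}p_0$. These are nonnegative unit vectors whose supports are at cyclic distance greater than $N$. Direct summation gives
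$$\|D_0q_0\|=2N\sin(\pi/2N)\le\pi.\tag{3.1}$$

For an integer $d$ chosen later, the block space is $\mathbb E:=\mathbb R^{4N}\otimes\mathbb R^d$, which we identify with the $4N\times d$ matrices. Let $Z,D,A$ be the tensor products of $Z_0,D_0,A_0$ with $I_d$. Fix a unit vector $e\in\mathbb R^d$, and put $p:=p_0\otimes e$ and $q:=q_0\otimes e$.

**The gates.** Fix a nondecreasing $C^\infty$ function $\phi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define
$$\chi(\xi):=\big(1-\phi(\|\xi\|^2/R^2)\big)\,q^\top\xi,\qquad\xi\in\mathbb E.$$
By scaling, there is an absolute constant $C_0\ge1$ with $\|\nabla^k\chi\|\le C_0R^{1-k}$ for $k=1,2,3$. We fix $R:=200C_0$.

Let $C_1\ge\max\{13,\sup\phi'\}$ be an absolute bound on the norms of the gradient and Hessian of $(\xi,\xi')\mapsto\phi(\chi(\xi))\sin(p^\top\xi')$. Set
$$\beta:=\frac1{8C_1},\qquad\eta:=\frac\beta{400},\qquad\psi(t):=\int_0^t\phi(s/\eta)\,ds.$$
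For $z\in\mathbb E^T$, write $t_j:=\chi(z_j)$ and $r_j:=p^\top z_j$, with the convention $t_0:=2$. Define
$$h(z):=-50\sum_{j=1}^T\psi(t_j)-\beta\sum_{j=1}^T\phi(t_{j-1})\sin r_j.\tag{3.2}$$

The first sum amplifies a small value of $t_j$, and $\psi''$ vanishes outside $[\eta,2\eta]$. The second sum couples consecutive blocks, and $\phi'$ vanishes outside $[1,2]$. Because these intervals are disjoint, we will be able to locate the negative curvature.

For $1\le i\le T$, let $h^{(i)}$ be obtained from (3.2) by deleting all terms that involve some $t_j$ with $j\ge i$. Then
$$h=h^{(i)}\text{ near }z\quad\text{whenever }t_j<\eta\text{ for all }j\ge i.\tag{3.3}$$

The coupling terms split into two families, each consisting of terms in disjoint sets of blocks. Hence the second sum in (3.2), including its factor $\beta$, has Hessian norm at most $2\beta C_1=1/4$. The same splitting gives an absolute constant $C_2\ge1/\eta$ such that $|h|\le C_2T$, $\|\nabla^2h\|\le C_2$, and $\nabla^2h$ is $C_2$-Lipschitz. These bounds also hold for each $h^{(i)}$.

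**The minimax problem.** Let $\rho\ge2C_2$; in particular, $\rho\ge132$. The primal variable consists of $x_1,\dots,x_T\in\mathbb E$ and an idle block $x_0\in\mathbb R^{k_0}$. The dual variable is $y=(w,z)\in\mathbb E^T\times\mathbb E^T$. Define
$$\bar f(x,w,z):=\sum_{j=1}^T\Big[\tfrac12\|x_j\|^2+w_j^\top Dx_j-\tfrac12\|w_j\|^2-\tfrac\rho2\|z_j-x_j\|^2\Big]+h(z).\tag{3.4}$$

This function is strongly concave in $(w,z)$. Its maximizer and its value function $\bar{\mathcal F}$ satisfy
$$w_j^*=Dx_j,\qquad z_j^*=x_j+\rho^{-1}\nabla_jh(z^*),\qquad\nabla_j\bar{\mathcal F}(x)=Ax_j+\nabla_jh(z^*).\tag{3.5}$$
Taking $y=(w^*,x_1,\dots,x_T)$ shows that $\bar{\mathcal F}\ge-C_2T$. Also $\bar{\mathcal F}(0)\le C_2T$.

The Schur complement $\bar H$ vanishes on the idle block. On the other blocks, with $Y:=\nabla^2h(z)$,
$$\bar H=I_T\otimes A+\Psi(Y),\qquad\Psi(Y):=\rho Y(\rho I-Y)^{-1}=Y+Y^2(\rho I-Y)^{-1}\succeq Y.\tag{3.6}$$
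Replacing $h$ by $h^{(i)}$ defines $\bar f^{(i)}$ and $\bar H^{(i)}$, which obey the same formulas.

### 3.1 Complexity Analysis

Define the *load* of a shift by $m(\delta):=\lceil2N/\sqrt{1+\delta}\,\rceil$ for $\delta\ge0$, and $m(\infty):=1$. The first lemma shows that exact solves of small total load cannot carry $p_0$ to $q_0$.

**Lemma 3.1.** *Let $V_0:=\mathbb Rp_0$ and*
$$V_l:=V_{l-1}+Z_0V_{l-1}+Z_0^\top V_{l-1}+(A_0+\delta_lI)^{-1}V_{l-1},$$
*where $\delta_l\in[0,\infty]$ and the last term is omitted if $\delta_l=\infty$. If $\sum_{l=1}^km(\delta_l)\le\vartheta N$ with $\vartheta\le1/3$, then $|q_0^\top v|\le2\vartheta\|v\|$ for all $v\in V_k$.*

*Proof.* We construct a polynomial that cancels all the poles and barely changes $q_0$. Put $X:=D_0^\top D_0/(4N^2)$, whose spectrum lies in $[0,1]$, and write $m_l:=m(\delta_l)$.

If $\delta_l=\infty$, let $Q_l:=1$. Otherwise put $\zeta_l:=(1+\delta_l)/(4N^2)$, so that $A_0+\delta_lI=4N^2(X+\zeta_lI)$ and $m_l^2\zeta_l\ge1$. With $\mathsf T_m$ the Chebyshev polynomial of degree $m$, define
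$$Q_l(s):=1-\left(\frac{1-\mathsf T_{m_l}(1-2s)}{\mathsf T_{m_l}(1+2\zeta_l)-1}\right)^2.$$
This polynomial has degree $2m_l$ and vanishes at $-\zeta_l$. Convexity of $\mathsf T_m$ on $[1,\infty)$ gives $\mathsf T_{m_l}(1+2\zeta_l)-1\ge2m_l^2\zeta_l\ge2$. For $s=\sin^2\theta$, we have $1-\mathsf T_m(1-2s)=2\sin^2(m\theta)\le2\min\{1,m^2s\}$. Hence
$$0\le1-Q_l(s)\le\min\{1,m_l^2s\}\qquad(0\le s\le1).$$

The product $Q:=\prod_lQ_l$ therefore satisfies $0\le1-Q(s)\le\min\{1,s\sum_lm_l^2\}$ on $[0,1]$. By (3.1),
$$\|(I-Q(X))q_0\|^2\le q_0^\top(I-Q(X))q_0\le(\vartheta N)^2\frac{\pi^2}{4N^2}\le4\vartheta^2.$$

All the matrices involved commute. Since $Q_l(-\zeta_l)=0$, the matrix $Q_l(X)(A_0+\delta_lI)^{-1}$ is a polynomial in $X$ of degree less than $2m_l$. It has cyclic bandwidth at most $3m_l$, and so do $Q_l(X)$ and $Q_l(X)Z_0^{\pm1}$. By induction, every vector in $Q(X)V_k$ is supported within distance $3\vartheta N\le N$ of the support of $p_0$. Such a vector is orthogonal to $q_0$. Thus $q_0^\top v=((I-Q(X))q_0)^\top v$ for $v\in V_k$, and the claim follows. ∎

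In contrast, the inverse of $A$ carries a fixed fraction of $p$ to $q$.

**Lemma 3.2.** *The matrix $\Gamma:=A^{-1}-\rho^{-1}I$ satisfies $\|\Gamma\|\le1$, $q^\top\Gamma q\ge1/12$ and $q^\top\Gamma p\ge1/40$.*

*Proof.* The first bound follows from $A\succeq I$. By (3.1),
$$q^\top A^{-1}q\ge(q^\top Aq)^{-1}\ge(1+\pi^2)^{-1}\ge1/11.$$
Together with $\rho\ge132$, this gives the second bound.

Let $a\in(0,1)$ solve $a+a^{-1}=2+N^{-2}$. Then $a\ge\exp(-1/N)$, because $2\cosh(1/N)\ge2+N^{-2}$. Substitution shows that
$$(A_0^{-1})_{kl}=\frac1{\sqrt{1+4N^2}}\sum_{j\in\mathbb Z}a^{|k-l+4Nj|}\ge\frac{\exp(-2)}{\sqrt5\,N}.$$
The entries of $p_0$ sum to at least $\|p_0\|^2/\|p_0\|_\infty\ge\sqrt{N/2}$, and so do those of $q_0$. Since $q^\top p=0$, we obtain $q^\top\Gamma p\ge\exp(-2)/(2\sqrt5)>1/40$. ∎

We next show that a stationary point must activate the last block.

**Lemma 3.3.** *If $\|\nabla\bar{\mathcal F}(x)\|\le\eta$, then $\chi(z_T^*(x))\ge2$.*

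*Proof.* Write $z=z^*(x)$ and $g=\nabla\bar{\mathcal F}(x)$. By (3.5),
$$z_j=A^{-1}g_j-\Gamma\nabla_jh(z).\tag{3.7}$$
Since $\|\nabla_jh\|\le50C_0+1/4$, we have $\|z_j\|<R$. Hence $\chi$ is linear near $z_j$, and $-\nabla_jh(z)=a_jq+a_j'p$ with
$$a_j=50\psi'(t_j)+\beta\phi'(t_j)\sin r_{j+1},\qquad a_j'=\beta\phi(t_{j-1})\cos r_j.$$
The second term of $a_j$ is absent for $j=T$. That term vanishes for $t_j\le1$ and never exceeds $1$ in absolute value. Thus $a_j\ge0$ always, and $a_j\ge49$ if $t_j\ge2\eta$. Taking inner products of (3.7) with $q$ and $p$ and using Lemma 3.2 gives
$$t_j\ge a_j/12-\beta-\eta,\qquad|r_j|\le a_j+\beta+\eta.\tag{3.8}$$

We prove $t_j\ge2$ by induction, starting from $t_0=2$. Suppose that $t_{j-1}\ge2$ and $t_j\le2\eta$. Then (3.8) gives $a_j\le13\beta$ and $|r_j|\le15\beta<1$, so $a_j'\ge\beta/2$. Now (3.7) and Lemma 3.2 give $t_j\ge\beta/80-\eta=4\eta$, a contradiction. Therefore $t_j>2\eta$, and (3.8) yields $t_j\ge49/12-\beta-\eta>2$. ∎

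The following lemma locates the eigenvectors and the solutions of shifted systems. It holds at every point, however far from stationarity.

**Lemma 3.4.** *Fix $1\le i\le T$ and any point $(x,w,z)$, and let $Y:=\nabla^2h^{(i)}(z)$.*

1. *For $\nabla h^{(i)}(z)$ and for every vector in the range of $Y$ or $\Psi(Y)$, block $i$ is a multiple of $p$ and the later blocks vanish.*
2. *Every eigenvector of $\bar H^{(i)}$ with eigenvalue less than $1/2$ vanishes on the blocks $j\ge i$.*
3. *Let $\delta\ge0$ and $u:=(\bar H^{(i)}+\delta I)^\dagger b$. Then $(A+\delta I)u_i\in b_i+\mathbb Rp$, and $(A+\delta I)u_j=b_j$ for $j>i$.*

*Proof.* The function $h^{(i)}$ depends only on $z_1,\dots,z_{i-1}$ and $p^\top z_i$. The matrices $Y$ and $\Psi(Y)$ have the same range. This proves (1).

For (2), let $k$ be the largest index in $\{1,\dots,i-1\}$ with $\phi'(t_k)=0$, and put $k:=0$ if there is none. When $k\ge1$, only the term $\phi(t_k)\sin r_{k+1}$ couples the blocks up to $k$ with the later blocks. Its mixed derivative contains the factor $\phi'(t_k)=0$. Hence $Y$ and $\bar H^{(i)}$ are block diagonal with respect to this splitting.

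For $k<j<i$ we have $t_j\in(1,2)$, where $\psi'=1$ and $\psi''=0$. The Hessian of $50\psi(t_j)$ then has norm at most $50C_0/R=1/4$. The coupling terms contribute at most $1/4$. On the blocks after $k$, we conclude that $Y\succeq-I/2$, and (3.6) gives $\bar H^{(i)}\succeq I/2$ there. Since $k<i$, this proves (2).

Finally, $(\bar H^{(i)}+\delta I)u-b$ lies in $\ker(\bar H^{(i)}+\delta I)$. By (2), it vanishes on the blocks $j\ge i$. Now (3) follows from (3.6) and (1). ∎

We now hide the blocks. Let $U_1,\dots,U_T$ be independent Haar-distributed orthogonal maps of $\mathbb E$. Define $\bar f_U$ by replacing $(x_j,w_j,z_j)$ in $\bar f$ with $(U_j^\top x_j,U_j^\top w_j,U_j^\top z_j)$. Define $\bar f^{(i)}_U$ and $\bar{\mathcal F}_U$ in the same way. For these functions, we use the oracle of Definition 2.1 with threshold $1/4$ in (c).

**Lemma 3.5.** *Let $\vartheta:=\eta/(12R)$ and $d:=\lceil280NT(TN+1)/\vartheta^2\rceil$. For any algorithm applied to $\bar f_U$, the probability that it makes queries of total load at most $\vartheta TN$ and returns a point with $\|\nabla\bar{\mathcal F}_U\|\le\eta$ is at most $1/10$.*

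*Proof.* We may stop the algorithm before it exceeds the load, so it makes at most $TN$ queries. Divide these queries into consecutive phases. A phase ends as soon as its total load exceeds $\vartheta N$. At most $T-1$ phases can end, so the index $i$ of the current phase never exceeds $T$.

**Step 1: a simulated run.** We maintain subspaces $S_j\subseteq\mathbb E$ on which $U_j$ has been revealed. Initially $S_1=\mathbb Rp$ and $S_j=\{0\}$ for $j>1$. During phase $i$, we will have $S_j=\mathbb E$ for $j<i$ and $p\in S_i$. A query is processed as follows.

- **(i)** For each $j\ge i$, consider in turn the seven vectors $\xi\in\mathbb E$ that form the $j$th blocks of $x,w,z,b$ and $b'$. Choose a unit vector $\xi'\perp U_jS_j$ with $\xi\in U_jS_j+\mathbb R\xi'$. Reveal $U_j^\top\xi'$ and add it to $S_j$.
- **(ii)** For each $j\ge i$, replace $S_j$ by $S_j+ZS_j+Z^\top S_j+(A+\delta I)^{-1}S_j$, omitting the last term if $\delta=\infty$. Reveal $U_j$ on the new space.
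- **(iii)** Return the answer of the oracle for $\bar f_U^{(i)}$.
- **(iv)** If the phase ends, set $S_i=\mathbb E$, add $p$ to $S_{i+1}$, and reveal $U_i$ and $U_{i+1}$ on these spaces.

The output is treated as one more query, for which only (i) is performed.

The answer in (iii) is determined by the revealed information. Indeed, after (i) the query is known in unrotated coordinates, so the answer for $\bar f^{(i)}$ can be computed in those coordinates. Its scalar parts are invariant under rotation. By (3.4)–(3.6) and Lemma 3.4, the $j$th blocks of its vectors lie in the spaces $S_j$ produced by (ii). The eigenspaces in (c) lie in the idle block and the blocks $j<i$. Thus every part of the answer can be rotated back.

**Step 2: Gaussian representation.** By invariance of Haar measure, the following property is preserved by each revelation: given the revealed information, the $U_j$ are independent and uniform among the orthogonal extensions of their revealed restrictions. In particular, the vector $U_j^\top\xi'$ in (i) is conditionally uniform on the unit sphere of $S_j^\perp$.

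We may therefore generate the rotations during the run. Draw independent standard Gaussian matrices $\Xi_{j,k}\in\mathbb E$ for $j\le T$ and $k\le7(TN+1)$, independently of the seed. At the $k$th revelation of type (i) in block $j$, use the normalized projection of $\Xi_{j,k}$ on $S_j^\perp$. This replaces $S_j$ by $S_j+\mathbb R\Xi_{j,k}$. Sample all other revelations, and finally the remaining parts of the rotations, from their conditional laws with fresh randomness. The resulting $U_j$ are independent Haar rotations, independent of the seed.

Let $W_j\subseteq\mathbb R^d$ be the span of the rows of all the matrices $\Xi_{j,k}$. It is a uniformly random subspace of dimension $28N(TN+1)$. The squared norm of the projection of $e$ on $W_j$ thus has mean at most $\vartheta^2/(10T)$. By Markov's inequality and a union bound, with probability at least $9/10$ all these projections have norm at most $\vartheta$. Call this event $\mathcal G$.

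**Step 3: the gates stay closed.** The operations in (ii) act only on the first tensor factor, so they preserve $\mathbb R^{4N}\otimes W_j$. Consequently, during and immediately after (i) in phase $i$,
$$S_j\subseteq\mathbb R^{4N}\otimes W_j+V\otimes e\qquad(j\ge i).$$
Here $V$ is the space of Lemma 3.1 generated by the earlier shifts of the current phase. Their total load is at most $\vartheta N$. The inclusion also shows that $S_j\ne\mathbb E$, so (i) is always possible.

Write $e=e'+e''$ with $e'\in W_j$ and $e''\perp W_j$. Each $\xi\in S_j$ has an orthogonal decomposition $\xi=\xi_1+v\otimes e''$, where $\xi_1\in\mathbb R^{4N}\otimes W_j$ and $v\in V$. On $\mathcal G$, Lemma 3.1 gives
$$|q^\top\xi|\le\|e'\|\,\|\xi_1\|+|q_0^\top v|\,\|e''\|^2\le3\vartheta\|\xi\|.$$
Since $\chi$ vanishes outside the ball of radius $\sqrt2R$, it follows that
$$|\chi(\xi)|\le3\sqrt2\,\vartheta R<\eta\qquad(\xi\in S_j,\ j\ge i).\tag{3.9}$$

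**Step 4: the simulated run is the true run.** Assume $\mathcal G$ and work in unrotated coordinates, immediately after (i). The blocks $j\ge i$ of the queried $z$ lie in $S_j$. By (3.5) and Lemma 3.4(1), the same holds for the $z$-component of the maximizer of $\bar f^{(i)}(x+\tau b,\cdot)$, for every $\tau$.

By (3.3) and (3.9), $h$ and $h^{(i)}$ agree near all these points. Strong concavity then shows that these maximizers are also the maximizers for $\bar f$. Hence every answer in (iii) is the true answer for $\bar f_U$, and the two runs coincide by induction.

Applying the same argument to the output gives $\chi(z_T^*)<\eta$. By Lemma 3.3, its gradient norm exceeds $\eta$. ∎

Rescaling now gives the lower bound.

**Theorem 3.1.** *There are absolute constants $c_0,c_1>0$ with the following property. Suppose that $\kappa\ge16$, $\gamma\le c_0\ell_1$ and $T_\varepsilon\ge1/c_0$, and let $k_0\ge2$ be an integer. Then there is a distribution over $C^\infty$ functions satisfying Assumption 2.1, in dimensions $n,m=\mathcal O(k_0+T_\varepsilon^3N_\varepsilon^3)$, such that:*

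1. *Every instance satisfies $\lambda_{k_0}(H(x,y))\le0$ and $\lambda_{\max}(H(x,y))\ge L_1/100$ at every point.*
2. *For every algorithm, the probability that it returns an $\varepsilon$-stationary point after queries of total cost at most $c_1T_\varepsilon N_\varepsilon$ is at most $1/10$.*

*Proof.* Set
$$\bar\gamma:=4\gamma,\quad\bar\Lambda:=\frac{64C_2\bar\gamma}M,\quad\rho:=\frac{\ell_1}{8\bar\gamma},\quad N:=\left\lfloor\frac18\sqrt{\frac{\kappa\ell_1}{\bar\gamma}}\right\rfloor,\quad T:=\left\lfloor\frac\Delta{2C_2\bar\gamma\bar\Lambda^2}\right\rfloor.$$
For sufficiently small $c_0$, we have $\rho\ge2C_2$, $N\ge2$ and $T\ge1$. Moreover, $N=\Theta(N_\varepsilon)$ and $T=\Theta(T_\varepsilon)$. Take $d$ as in Lemma 3.5, which gives the stated dimensions. For $y=(y',y'')$, define
$$f(x,y):=\bar\gamma\bar\Lambda^2\,\bar f_U\!\left(\frac x{\bar\Lambda},\ \sqrt{\frac\mu{\bar\gamma}}\,\frac{y'}{\bar\Lambda},\ \frac{4y''}{\sqrt\kappa\,\bar\Lambda}\right).$$

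We verify Assumption 2.1.

- The concavity modulus is $\mu$ in $y'$, and at least $16\bar\gamma(\rho-C_2)/\kappa\ge\mu$ in $y''$.
- The five kinds of terms in (3.4) contribute at most
$$\bar\gamma+2N\sqrt{\mu\bar\gamma}+\mu+\bar\gamma\rho\Big(1+\frac{16}\kappa\Big)+\frac{16\bar\gamma C_2}\kappa\le\Big(\frac1{16}+\frac14+\frac1{16}+\frac14+\frac1{16}\Big)\ell_1<\ell_1$$
to $\|\nabla^2f\|$.
- Only $h$ has a nonconstant Hessian. Its contribution is Lipschitz with constant $64C_2\bar\gamma/(\kappa^{3/2}\bar\Lambda)=\ell_2$.
- The initial gap is at most $2C_2T\bar\gamma\bar\Lambda^2\le\Delta$.

The Schur complement is unchanged by a rescaling of the dual variable, so $H$ is a rotation of $\bar\gamma\bar H$. The idle block gives $\lambda_{k_0}(H)\le0$. By (3.6),
$$\lambda_{\max}(H)\ge\bar\gamma(4N^2-C_2)\ge\frac{\kappa\ell_1}{64}-\frac{\ell_1}{16}\ge\frac{L_1}{100}.$$
This proves (1).

A query to $f$ with shift $\delta$ is equivalent to a query to $\bar f_U$ with shift $\delta/\bar\gamma$ and threshold $\gamma/\bar\gamma=1/4$. Its load satisfies
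$$m(\delta/\bar\gamma)\le1+\frac14\sqrt{\frac{\kappa\ell_1}{\bar\gamma+\delta}}\le2\operatorname{cost}(\delta).$$
Since $\eta\bar\gamma\bar\Lambda=1024C_2\eta\varepsilon\ge\varepsilon$, an $\varepsilon$-stationary point of $\mathcal F$ gives a point with $\|\nabla\bar{\mathcal F}_U\|\le\eta$. Choose $c_1$ so that $c_1T_\varepsilon N_\varepsilon\le\vartheta TN/2$. Lemma 3.5 then proves (2). ∎

We restate the theorem in terms of condition numbers. By a *subproblem* we mean one of the following exact computations, for $H=H(x,y)$ at any point:

- the leftmost eigenvalue and eigenspace of $G(b,\alpha)$, for any $b\in\mathbb R^n$ and $\alpha\in\mathbb R$;
- the solution of a positive definite system $(H+\delta I)s=b$.

**Corollary 3.1.** *Assume the hypotheses of Theorem 3.1. Consider an algorithm that makes $k_{\rm ord}$ ordinary queries and solves $k$ subproblems with condition numbers $\kappa_1,\dots,\kappa_k$. Put $c:=c_1/11$. With probability at least $9/10$ on the instances of Theorem 3.1, either it fails to return an $\varepsilon$-stationary point, or*
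$$k_{\rm ord}+\sum_{l=1}^k\min\{\sqrt{\kappa_l},N_\varepsilon\}\ge c\,T_\varepsilon N_\varepsilon.\tag{3.10}$$
*Inequality (3.10) has the following consequences.*

1. *If $k=0$, then $k_{\rm ord}\ge cT_\varepsilon N_\varepsilon$.*
2. *If all $\kappa_l\le K$, where $K\ge1$, then $k_{\rm ord}+k\ge cT_\varepsilon\max\{1,N_\varepsilon/\sqrt K\}$.*
3. *If $k_{\rm ord}+k\le aT_\varepsilon$ with $0<a\le cN_\varepsilon/2$, then at least $cT_\varepsilon/2$ subproblems have condition number at least $c^2L_1/(4a^2\gamma)$.*

*Proof.* Since $\lambda_1(H)\le0$, Lemma 2.2 applies to every homogenized subproblem, and every positive definite system has $\delta>0$. Each subproblem can thus be solved with total cost at most $1+\operatorname{cost}(\delta)$.

For a homogenized subproblem, Cauchy interlacing gives $\lambda_2(G)\le\lambda_2(H)\le0$ and $\lambda_{\max}(G)\ge\lambda_{\max}(H)$. For either kind of subproblem, therefore,
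$$\kappa_l\ge\frac{\lambda_{\max}(H)+\delta}\delta\ge\frac1{100}\Big(1+\frac{L_1}\delta\Big),$$
with $\kappa_l=\infty$ if $\delta=0$. Also $\operatorname{cost}(\delta)\le\sqrt2N_\varepsilon$. Hence $1+\operatorname{cost}(\delta)\le11\min\{\sqrt{\kappa_l},N_\varepsilon\}$, and (3.10) follows from Theorem 3.1.

Statements (1) and (2) are immediate. In (3), the ordinary queries and the subproblems with $\sqrt{\kappa_l}<cN_\varepsilon/(2a)$ together contribute at most $cT_\varepsilon N_\varepsilon/2$ to (3.10). Every other subproblem contributes at most $N_\varepsilon$. ∎

**Remark 3.1.** The idle block is used only in part (1) of Theorem 3.1. It ensures that each ordinary query reveals the $k_0$ leftmost eigenpairs of $H$, for any prescribed $k_0$. The cost bound in part (2) does not rely on it.

**Remark 3.2.** Take $\kappa=16$ and regard $\mathcal F$ itself as the objective. By Lemma 2.1, the same lower bounds hold for unconstrained minimization with Lipschitz gradient and Hessian. This is the setting of [4,5].

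## 4 A Homogeneous Algorithm with Prescribed Conditioning

We now attain the lower bound for every $K\ge2$. The outer iteration alternates negative curvature steps with regularized Newton steps, as in [14], and it uses steps of fixed length, as in HSDA. It measures length in a local norm, which lets us use the constant $M$ of [11] directly on $\mathcal F$.

Write $H_\nu:=H+\nu I$. The routine $\operatorname{Solve}(H,b,\nu)$, constructed in Lemma 4.2, returns a vector $s$ with
$$b^\top s\le-\tfrac34s^\top H_\nu s,\qquad\|b+H_\nu s\|\le\nu\|s\|.\tag{4.1}$$

**Algorithm 1** (Homogeneous descent with prescribed conditioning)

- **Step 1.** Input $\varepsilon>0$ and $K\ge2$. Set $x:=0$ and $\Lambda:=\gamma/(32M)$.
- **Step 2.** Obtain $y^*(x)$ and $g:=\nabla\mathcal F(x)$. Let $H:=H(x,y^*(x))$ and $P:=2I+H/\ell_1$.
- **Step 3.** If $\lambda_1(H)<-\gamma$, take a leftmost unit eigenvector $u$ with $g^\top u\le0$. Set $x:=x+\Lambda u/\|u\|_P$ and go to Step 2.
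- **Step 4.** Compute $s:=\operatorname{Solve}(H,g,2\gamma)$. If $\|s\|_P\ge\Lambda$, set $x:=x+\Lambda s/\|s\|_P$ and go to Step 2.
- **Step 5.** Obtain $g^+:=\nabla\mathcal F(x+s)$ and compute $s':=\operatorname{Solve}(H,g^+,2\ell_1)$. Return $x+s+s'$.

The matrices $H$ and $P$ are never formed. The norm $\|s\|_P$ takes one product with $H$.

### 4.1 Complexity Analysis

We first bound the variation of the Hessian in the local norm.

**Lemma 4.1.** *Under Assumption 2.1, let $g=\nabla\mathcal F(x)$, $H=\nabla^2\mathcal F(x)$ and $P=2I+H/\ell_1$. Then $I\preceq P\preceq4\kappa I$. If $8M\|s\|_P\le\ell_1$, then*
$$\pm\big(\nabla^2\mathcal F(x+s)-H\big)\preceq8M\|s\|_P\,P,\tag{4.2}$$
$$\|\nabla\mathcal F(x+s)-g-Hs\|_{P^{-1}}\le4M\|s\|_P^2,\tag{4.3}$$
$$\mathcal F(x+s)\le\mathcal F(x)+g^\top s+\tfrac12s^\top Hs+\tfrac43M\|s\|_P^3.\tag{4.4}$$

*Proof.* Evaluate the Hessian blocks at $(x,y^*(x))$, and put $J:=-(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f$. Then
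$$H=\nabla^2_{xx}f-J^\top\nabla^2_{yy}f\,J\succeq-\ell_1I+\mu J^\top J.$$
Together with $\|H\|\le L_1$, this gives the bounds on $P$. It also gives
$$\|(\xi,J\xi)\|^2\le\kappa\|\xi\|_P^2\qquad(\xi\in\mathbb R^n).\tag{4.5}$$

Let $\zeta:=(s,Js)$. By (4.5) and the hypothesis, $\ell_2\|\zeta\|\le\mu/8$. The full Hessian of $f$ is $2\ell_2$-Lipschitz, and the first-order Taylor expansion of $\nabla_yf$ vanishes along $\zeta$. Hence $\|\nabla_yf(x+s,y^*(x)+Js)\|\le\ell_2\|\zeta\|^2$. Strong concavity now gives
$$\|y^*(x+s)-y^*(x)-Js\|\le\|\zeta\|/8.$$

Let $\mathcal Q$ and $\mathcal Q'$ be the quadratic forms of $\nabla^2f$ at $(x,y^*(x))$ and at $(x+s,y^*(x+s))$. These points are within distance $2\|\zeta\|$, so the forms differ in norm by at most $\omega:=4\ell_2\|\zeta\|\le\mu/2$. For all $\xi$ and $\xi'$,
$$\mathcal Q'(\xi,J\xi+\xi')\le\xi^\top H\xi-\mu\|\xi'\|^2+2\omega\|(\xi,J\xi)\|^2+2\omega\|\xi'\|^2.$$
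The maximum of the left side over $\xi'$ is $\xi^\top\nabla^2\mathcal F(x+s)\xi$. Its value at $\xi'=0$ is at least $\xi^\top H\xi-\omega\|(\xi,J\xi)\|^2$. Therefore
$$|\xi^\top(\nabla^2\mathcal F(x+s)-H)\xi|\le2\omega\kappa\|\xi\|_P^2\le8M\|s\|_P\|\xi\|_P^2.$$
This is (4.2). Integrating along the segment gives (4.3) and (4.4). ∎

The inner routine applies a Fejér polynomial to one well-conditioned resolvent, a classical form of shift-and-invert acceleration.

**Lemma 4.2.** *Suppose that $-\gamma I\preceq H\preceq L_1I$, $2\gamma\le L_1$, $\nu\ge2\gamma$ and $K\ge2$. For any $b$, a vector satisfying (4.1) can be computed from at most $1+3N_\varepsilon/\sqrt K$ homogenized subproblems, each with $\alpha>0$ and $\kappa_L\le K$.*

*Proof.* We may assume $b\ne0$. Set $\sigma:=2L_1/(K-1)$, $\alpha:=\nu+\sigma$ and $k:=\lceil2\sqrt{\sigma/\nu}\,\rceil$. Then $k\le1+3N_\varepsilon/\sqrt K$. For $\lambda\ge-\gamma$, define $\theta\in(0,\pi/2)$ and $Q(\lambda)$ by
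$$\sin^2\theta=\frac{\lambda+\nu}{\lambda+\alpha},\qquad Q(\lambda):=\cos^2\theta\left(\frac{\sin k\theta}{k\sin\theta}\right)^2.\tag{4.6}$$
Since $\cot^2\theta=\sigma/(\lambda+\nu)$, we have
$$0\le Q(\lambda)\le\frac\nu{4(\lambda+\nu)}\le\frac12.\tag{4.7}$$

Put $\hat s:=-(I-Q(H))H_\nu^{-1}b$. Then $b=-(I-Q(H))^{-1}H_\nu\hat s$, and (4.7) gives
$$b^\top\hat s\le-\hat s^\top H_\nu\hat s,\qquad\|b+H_\nu\hat s\|\le\frac\nu2\|\hat s\|,\qquad\|\hat s\|\ge\frac{\|b\|}{2(L_1+\nu)}.\tag{4.8}$$

As a function of $\sin^2\theta=1-\sigma/(\lambda+\alpha)$, $Q$ is a polynomial of degree $k$ with value $1$ at zero. Thus
$$\frac{1-Q(\lambda)}{\lambda+\nu}=\frac{1-Q(\lambda)}{\sin^2\theta}\cdot\frac1{\lambda+\alpha}$$
is a polynomial of degree $k$ in $(\lambda+\alpha)^{-1}$. So $\hat s$ can be computed with $k$ applications of $H_\alpha^{-1}$.

To apply $H_\alpha^{-1}$ to a unit vector $\xi$, compute the leftmost eigenpair $(-\delta,[u;v])$ of $G=G(\omega\xi,\alpha)$, where $0<\omega\le\gamma$. Weyl's inequality gives $\alpha\le\delta\le\alpha+\omega$, so $H_\delta\succeq\sigma I$. It follows that $v\ne0$ and $-u/(\omega v)=H_\delta^{-1}\xi$. This vector is within $\omega/\sigma^2$ of $H_\alpha^{-1}\xi$. By interlacing, $\lambda_2(G)\ge-\gamma$, and hence
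$$\kappa_L(G)=1+\frac{\lambda_{\max}(G)-\lambda_2(G)}{\lambda_2(G)-\lambda_1(G)}\le1+\frac{L_1+2\gamma}\sigma\le K.$$

Using these approximate applications produces a vector $s$ with $\|s-\hat s\|\le C\omega\|b\|$, where $C$ depends only on $\gamma,\nu,\sigma$. By (4.8) and $H_\nu\succeq\gamma I$, the vector $\hat s$ satisfies the two inequalities in (4.1) with margins $\gamma\|\hat s\|^2/4$ and $\nu\|\hat s\|/2$. In view of the last bound in (4.8), $s$ satisfies (4.1) once $\omega$ is below a threshold that depends only on $L_1,\gamma,\nu,\sigma$. ∎

**Theorem 4.1.** *Suppose that Assumption 2.1 holds, $6\sqrt\kappa\,\gamma\le\ell_1$ and $K\ge2$. Algorithm 1 returns a point $\hat x$ with*
$$\|\nabla\mathcal F(\hat x)\|\le\varepsilon,\qquad\nabla^2\mathcal F(\hat x)\succeq-2\gamma I.$$
*It uses $\mathcal O(1+T_\varepsilon)$ ordinary queries and $\mathcal O\big((1+T_\varepsilon)(1+N_\varepsilon/\sqrt K)\big)$ homogenized subproblems, each with $\kappa_L\le K$.*

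*Proof.* Since $16M\Lambda=\gamma/2\le\ell_1$, Lemma 4.1 applies to every displacement of $P$-norm at most $2\Lambda$.

We first bound the number of iterations. In Step 3, $\|u\|_P^2\le2$, so the quadratic model in (4.4) decreases by at least $\gamma\Lambda^2/4$.

In Step 4 we have $H\succeq-\gamma I$, and therefore
$$H_{2\gamma}-\frac\gamma2P=\Big(1-\frac\gamma{2\ell_1}\Big)H+\gamma I\succeq0.$$
If $\tau:=\Lambda/\|s\|_P\le1$, then (4.1) gives
$$\tau g^\top s+\frac{\tau^2}2s^\top Hs\le-\frac{\tau^2}4s^\top H_{2\gamma}s\le-\frac{\gamma\Lambda^2}8.$$
In both steps, the cubic term in (4.4) equals $\gamma\Lambda^2/24$. Each nonterminal iteration thus decreases $\mathcal F$ by at least
$$\frac{\gamma\Lambda^2}{12}=\frac{\varepsilon^{3/2}}{12288\sqrt M}.$$
There are at most $12288\,T_\varepsilon$ such iterations, and the counts follow from Lemma 4.2.

We now examine the output. In Step 5, $\|s\|_P<\Lambda$, and (4.1) gives $\|g+Hs\|\le4\gamma\Lambda$. By (4.3),
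$$\|g^+\|_{P^{-1}}\le4\gamma\Lambda+4M\Lambda^2=\frac{33}{256}\varepsilon.$$
Since $H_{2\ell_1}=\ell_1P$, applying (4.1) to $s'$ yields
$$\|s'\|_P\le\frac{4\|g^+\|_{P^{-1}}}{3\ell_1}\le\frac{11\varepsilon}{64\ell_1}\le\Lambda,\qquad\|g^++Hs'\|\le4\ell_1\|s'\|\le\frac{11}{16}\varepsilon.$$

On the segment from $x+s$ to $\hat x$, (4.2) gives $\pm(\nabla^2\mathcal F-H)\preceq\gamma P/2$. Using $P\preceq4\kappa I$, we obtain
$$\|\nabla\mathcal F(\hat x)\|\le\frac{11}{16}\varepsilon+\sqrt\kappa\,\gamma\|s'\|_P\le\Big(\frac{11}{16}+\frac{11}{384}\Big)\varepsilon<\varepsilon.$$
Finally, $\nabla^2\mathcal F(\hat x)\succeq H-\gamma P/2\succeq-2\gamma I$. ∎

Combining Corollary 3.1 with Theorem 4.1 gives the trade-off.

**Corollary 4.1.** *Let $\kappa\ge16$, $\gamma\le\min\{c_0,1/(6\sqrt\kappa)\}\ell_1$, $T_\varepsilon\ge1/c_0$ and $K\ge2$. Consider algorithms that use ordinary queries and subproblems of condition number at most $K$. Require them to return an $\varepsilon$-stationary point with probability at least $2/3$ on every instance of Assumption 2.1, in every dimension. The optimal worst-case number of queries and subproblems is*
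$$\Theta\left(\frac{\Delta\,\ell_2^{1/2}\kappa^{3/4}}{\varepsilon^{3/2}}+\frac{\Delta\,\ell_1^{1/2}\ell_2^{1/4}\kappa^{7/8}}{\sqrt K\,\varepsilon^{7/4}}\right).$$

**Remark 4.1.** The bound in Corollary 3.1(1) is also attained in this range of parameters. In (4.6), take instead
$$\sin^2\theta=\frac{\lambda+\nu}{L_1+\nu},\qquad k=\Big\lceil2\sqrt{(L_1+\nu)/\nu}\,\Big\rceil.$$
Then (4.7) still holds on $[-\gamma,L_1]$, and $\hat s$ is a polynomial in $H$ of degree less than $k$ applied to $b$. Algorithm 1 then uses $\mathcal O(T_\varepsilon N_\varepsilon)$ ordinary queries and no subproblems.

**Remark 4.2.** Theorem 4.1 counts oracle calls. It uses exact best responses and an exact leftmost eigenpair of $H$, and its borders may be very small. It makes no claim about arithmetic cost or finite precision.

## 5 Conclusions

We have determined the worst-case trade-off between the number of homogenized subproblems and their conditioning, for $\kappa\ge16$, small $\varepsilon$ and unrestricted dimension. An exact solve is worth at most a constant times the square root of its condition number in ordinary queries. The rate $\varepsilon^{-3/2}$ of HSDA therefore requires condition numbers of order $\varepsilon^{-1/2}$, however the borders and shifts are chosen. Negative curvature of the unbordered Hessian cannot replace these solves.

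These results do not rule out an advantage for homogenization on typical instances or in low dimension. It also remains open how the complexity changes when the oracle reveals eigenspaces up to a threshold much larger than $\gamma$.
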